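# Fine-grained Expressivity of Graph Neural Networks on Graphs of Any Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Böker, Levie, Huang, Villar and Morris showed that message-passing graph neural networks (MPNNs) give similar outputs on two dense unattributed graphs exactly when the graphs are close in the tree distance, a convex relaxation of graph alignment. Their normalization sends all large sparse graphs to the same point, and they left vertex features, mean aggregation and max aggregation open. We prove the equivalence for attributed graphs of every order and density. It holds for mean and symmetrically normalized aggregation, for sum aggregation under a moment bound on the degrees, and, in tropical form, for max aggregation. For mean and bounded-degree sum aggregation, the alignment can be taken accurate in spectral norm and is built from sampled computation trees. Consequently, the spectral relaxation of graph matching can be estimated with a constant number of queries, and all graphs satisfy a regularity lemma whose size bound is necessarily doubly exponential. Depth $\Theta(1/\varepsilon)$ is necessary and sufficient for accuracy $\varepsilon$. In the entrywise $\ell_1$-norm, the equivalence is false.

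## 1 Introduction

MPNNs can distinguish the same graphs as the $1$-dimensional Weisfeiler–Leman test (1-WL) [15, 23]. By Tinhofer's theorem [21], the test fails on graphs with adjacency matrices $A$ and $B$ exactly when $AX=XB$ for a doubly stochastic matrix $X$. A local computation thus detects whether a global alignment exists. Grohe [11] proposed the distance $\min_X\|AX-XB\|$, and Böker [4] developed it for graphons as the *tree distance*. Böker et al. [5] then proved that this distance describes when MPNN outputs are close.

Their theorem concerns networks that divide neighborhood sums by the number of vertices. Under this normalization, every large sparse graph is close to the edgeless graph. The proof rests on the compactness of the graphon space, and [5, Section 7] asks for extensions to vertex signals and to mean and max aggregation.

There is reason to doubt that a sparse version exists. Two expanders can have the same local statistics and be far apart in edit distance. Moreover, quantities defined by the spectral norm are usually not local.

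**Present work.** We show that local statistics do produce a global fractional alignment, whatever the density or expansion of the graphs.

**Theorem 1 (informal).** Consider attributed graphs with mean aggregation, order-normalized sum aggregation, or bounded-degree sum aggregation. The following are equivalent for $G$ and $H$:

1. Their distributions of iterated degree measures are close.
2. They are close in the tree distance, in cut norm or, equivalently, in spectral norm.
3. All MPNNs up to a given depth and Lipschitz constant have close outputs on them.
4. Their densities of signal-decorated trees are close.

Closeness in the cut-norm tree distance remains equivalent to closeness of MPNN outputs for symmetrically normalized aggregation on all graphs. The same holds for sum aggregation on graphs with a bounded $p$th degree moment, for any $p>1$.

All statements are uniform in the orders of the graphs. Theorems 2, 3 and 6 are the formal versions, and the main theorem of [5] corresponds to graphons with a constant signal. We also obtain the following results.

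- The functions approximable by MPNNs are exactly those that are uniformly continuous in the tree distance. For the aggregations in Theorem 1 and for symmetric normalization, Lipschitz functions can be approximated to error $\varepsilon$ at depth $O(1/\varepsilon)$. This order is optimal (Corollary 4, Proposition 10).
- On bounded-degree graphs, the *unnormalized* value $\min_X\|AX-XB\|_2$ can be estimated with a constant number of queries (Corollary 7). The entrywise $\ell_1$ version is not local (Proposition 11).
- Every graph is close in the spectral tree distance to a weighted graph of bounded order. The required order is doubly exponential (Theorem 8).
- For max aggregation, the analogs of items 1–3 are equivalent and the analog of item 4 fails (Section 5).

### 1.1 Related work and motivation

**Recursive metrics.** Grebík and Rocha [10] introduced iterated degree measures. Related metrics were studied for mean aggregation by Chen et al. [6] and for sum aggregation by Chuang and Jegelka [7]. Rauchwerger et al. [17] proved the equivalence of items 1 and 3 for graphons with signals. Amran et al. [1] extended this approach, including compactness and universality, to sparse graphs through the graphops of Backhausz and Szegedy [3]. Items 1, 3 and 4 all describe computation trees, and the Stone–Weierstrass theorem links them. Our contribution is their equivalence with item 2.

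**Alignment distances.** The inverse theorems in [4, 5] concern dense graphs. Vasileiou et al. [22] use tree distances in generalization bounds. Sverdlov et al. [20] relate a doubly stochastic distance to an MPNN embedding on graphs of bounded order; see also [19]. For bounded-degree graphs, Newman and Sohler [16] obtain global alignments from local statistics under hyperfiniteness, which excludes expanders. We know of no earlier inverse theorem for the tree distance that is uniform over sparse graphs.

**Techniques.** We average conditional expectations to obtain an almost commuting operator. This adapts the quasicentral approximate units of operator algebra [2] to Markov operators. Our random trees are those of GraphSAGE neighbor sampling [13]. The proof of Theorem 2(b) adapts the iteration behind Reid's inequality [18]. Section 5 combines Boolean fractional isomorphisms [12] with a standard argument for bisimulation metrics [8].

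## 2 Background

Fix a compact metric space $(K,d)$ of diameter at most one. Fix $1<p\le2$ and put $q=p/(p-1)$.

**Graphs and aggregation operators.** A *structure* $G=(X,\mu,T,\ell)$ consists of a standard Borel probability space $(X,\mu)$, a measurable *signal* $\ell\colon X\to K$, and a linear map $T\colon L^\infty(\mu)\to L^p(\mu)$ such that
$$\langle f,Tg\rangle=\langle Tf,g\rangle\quad\text{and}\quad\|Tg\|_p\le\|g\|_\infty$$
for all bounded $f,g$. By duality, $\|Tg\|_1\le\|g\|_q$.

The structure is *contractive* if $\|Tg\|_2\le\|g\|_2$. It is *substochastic* if $Tg(x)=\int g(y)P(x,dy)$ for a kernel $P$ of nonnegative measures of mass at most one. In that case $\mu(dx)P(x,dy)$ is symmetric, and Jensen's inequality shows that the structure is contractive.

For a graph of order $n$ with adjacency matrix $A$ and degree matrix $D$, the main examples are as follows.

| Aggregation | Graphs | $T$ | $\mu$ | Type |
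|---|---|---|---|---|
| order-normalized sum | all, and graphons | $A/n$ | uniform | substochastic |
| mean | no isolated vertices | $D^{-1}A$ | $\propto\deg$ | substochastic |
| sum | $\deg\le\Delta$ | $A/\Delta$ | uniform | substochastic |
| symmetric (GCN) | all | $D^{-1/2}AD^{-1/2}$ | uniform | contractive |
| sum | $\frac1n\sum_v\deg(v)^p\le\Delta^p$ | $A/\Delta$ | uniform | general |

In the fourth row, isolated vertices give zero rows. A fixed factor $\Delta$ can be absorbed into the network. Note that mean aggregation comes with degree-weighted pooling. Uniform pooling is covered when the ratio of the average degree to $\deg(v)$ is bounded and is included in the signal.

**The tree distance.** A coupling $\pi$ of $\mu_G$ and $\mu_H$ defines a Markov operator $S$ by $\langle f,Sg\rangle=\int f(x)g(y)\,d\pi$. Its *signal cost* is $s(\pi)=\int d(\ell_G(x),\ell_H(y))\,d\pi$. Put $\|R\|_\square=\sup_{|f|,|g|\le1}|\langle f,Rg\rangle|$ and
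$$\delta^{\mathcal T}_\square(G,H)=\inf_\pi\big(\|T_GS-ST_H\|_\square+s(\pi)\big).$$
Define $\delta^{\mathcal T}_2\ge\delta^{\mathcal T}_\square$ in the same way, using the operator norm on $L^2$. Taking adjoints and composing couplings shows that both are symmetric and satisfy the triangle inequality. For graphons without signals, these are the distances of [4], up to a factor of four in the cut norm.

**Message-passing graph neural networks.** An $L$-layer MPNN $\Phi$ consists of bounded Lipschitz maps $\varphi_0\colon K\to\mathbb R^{w_0}$ and $\varphi_t\colon\mathbb R^{2w_{t-1}}\to\mathbb R^{w_t}$. It computes
$$\mathbf h^{(0)}=\varphi_0\circ\ell,\qquad \mathbf h^{(t)}=\varphi_t\big(\mathbf h^{(t-1)},T\mathbf h^{(t-1)}\big),\qquad \Phi(G)=\int\mathbf h^{(L)}\,d\mu .$$
A Lipschitz *readout* $\psi$ may be applied to $\Phi(G)$. Feature spaces carry the Euclidean norm.

**Iterated degree measures.** Let $\mathbb M_0=K$ and $\mathbb M_{h+1}=K\times\mathscr M_{\le1}(\mathbb M_h)$, where $\mathscr M_{\le 1}$ denotes measures of mass at most one. We use the maximum of $d$ and the Prokhorov metric, so these spaces are compact. For a substochastic structure, put
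$$\mathsf i_0=\ell,\qquad \mathsf i_{h+1}(x)=\big(\ell(x),(\mathsf i_h)_*P(x,\cdot)\big).$$
Let $\delta_{\mathsf P,h}(G,H)$ be the Prokhorov distance between the distributions of $\mathsf i_h$ in $G$ and $H$.

**Tree densities.** A *decorated tree* $F$ is a finite rooted tree with a Lipschitz function $K\to[0,1]$ at every vertex. If the root carries $c$ and has subtrees $F_1,\dots,F_k$, put
$$t_F=(c\circ\ell)\prod_iTt_{F_i},\qquad t(F,G)=\int t_F\,d\mu$$
for substochastic $G$. When all decorations equal one and $G$ is a graphon, this is the homomorphism density.

## 3 Expressivity and universality of message-passing graph neural networks

First, MPNNs are continuous in the tree distance. All proofs are in Appendix A.

**Theorem 2.** Let $\Phi$ be an $L$-layer MPNN.

(a) There are $C,c>0$ such that $\|\Phi(G)-\Phi(H)\|\le C\,\delta^{\mathcal T}_\square(G,H)^c$ for all structures $G,H$.

(b) Suppose that all $\varphi_t$ are $C$-Lipschitz, with $C\ge1$, and take values in the unit ball. Then, for contractive $G,H$ and any widths,
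$$\|\Phi(G)-\Phi(H)\|\le(4C)^{L+1}\delta^{\mathcal T}_2(G,H)^{1/2}.$$

The converse is our first main result. A single network, chosen independently of the inputs, certifies that an alignment exists.

**Theorem 3.** For every $L\ge1$, there are an $L$-layer MPNN $\Phi_L$ and a constant $C_L$ such that all structures $G,H$ satisfy
$$\delta^{\mathcal T}_\square(G,H)\le5L^{-1/q}+C_L\|\Phi_L(G)-\Phi_L(H)\|^{1/q}.$$
For contractive structures, the first term can be replaced by $3/L$.

The network runs color refinement with randomized colors from finite palettes. Matching vertices by their color in one fixed round need not work, because the next round may reveal new information. We therefore average the matchings from all rounds. The errors are then controlled by martingale increments, whose squares have a bounded sum.

**Corollary 4.** The class of all structures is totally bounded in $\delta^{\mathcal T}_\square$. On any subclass, a real function is a uniform limit of MPNNs with readout if and only if it is uniformly continuous in $\delta^{\mathcal T}_\square$. On contractive structures, every $1$-Lipschitz function is within $4/L$ of an $L$-layer MPNN with readout.

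## 4 Sampled trees and the spectral norm

For substochastic structures, we obtain explicit bounds and a stronger norm. Given $L$, fix a Lipschitz partition of unity $\gamma_1,\dots,\gamma_m$ on $K$ whose supports have diameter at most $1/L$. Take the complete ordered tree of depth $L$ with $L^2$ children per internal node, and sample as follows.

- Place the root at $x\sim\mu$.
- Independently place each child of a node at $x'$ according to $P(x',\cdot)$. With the remaining probability, the child and all its descendants are *void*.
- Independently, let each node placed at $x'$ display the letter $a$ with probability $\gamma_a(\ell(x'))$.

The *sampled tree* records only the letters and voids. Let $\kappa_L(G,H)$ be the total variation distance between its laws in $G$ and $H$.

**Theorem 5.** For all substochastic $G,H$ and all $L\ge1$,
$$\delta^{\mathcal T}_\square(G,H)\le7/L+9\kappa_L(G,H).$$
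If $\kappa_L(G,H)\le e^{-L}/(32L^3)$, then $\delta^{\mathcal T}_2(G,H)\le25/L$.

This yields the full form of Theorem 1.

**Theorem 6.** For any sequences $(G_i)$ and $(H_i)$ of substochastic structures, the following are equivalent:

1. $\delta_{\mathsf P,h}(G_i,H_i)\to0$ for every $h$.
2. $\delta^{\mathcal T}_2(G_i,H_i)\to0$.
3. $\delta^{\mathcal T}_\square(G_i,H_i)\to0$.
4. $\Phi(G_i)-\Phi(H_i)\to0$ for every MPNN $\Phi$.
5. $t(F,G_i)-t(F,H_i)\to0$ for every decorated tree $F$.

Both sequences vary, so these are uniform equivalences. For graphons, items 2 and 3 are equivalent by interpolation of norms [4]. No such comparison of norms holds for sparse operators, and our proof changes the coupling instead.

**Corollary 7.** For substochastic structures, both tree distances can be estimated within $\varepsilon$, with probability at least $2/3$, by a number of queries depending only on $\varepsilon$ and $K$. A query draws a point from $\mu$, takes a step of $P$, or reads a signal.

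For two unattributed $n$-vertex graphs of maximum degree $\Delta$, we have $\Delta\,\delta^{\mathcal T}_2=\min_X\|AX-XB\|_2$. Grohe's spectral distance is therefore determined up to $\varepsilon$ by the frequencies of balls of radius $O(\Delta/\varepsilon)$.

The same construction gives a regularity lemma with no assumption on density.

**Theorem 8.**

(a) Every substochastic structure is within $6/L$ in $\delta^{\mathcal T}_2$ of one with at most $(m+1)^{2L^{2L}}$ points. For $K=[0,1]$, accuracy $\varepsilon$ thus needs at most $\exp\exp O(\varepsilon^{-1}\log\varepsilon^{-1})$ points.

(b) For $K=[0,1]$, some finite substochastic structures require $\exp\exp\Omega(\varepsilon^{-1/4})$ points.

For graphons, weak regularity [9] gives a singly exponential bound. The second exponential is thus a real cost of leaving the dense setting.

## 5 Extension to max aggregation

Let $G$ and $H$ be finite attributed graphs without isolated vertices. A *max-MPNN* replaces $T$ by the coordinatewise maximum over the neighborhood $N(x)$, and pools by a maximum. For a cost function $c$, put
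$$\operatorname{Haus}_c(U,V)=\max\Big\{\max_{x\in U}\min_{y\in V}c(x,y),\ \max_{y\in V}\min_{x\in U}c(x,y)\Big\}.$$
On the disjoint union of the graphs, let $d_0(x,y)=d(\ell(x),\ell(y))$ and
$$d_{h+1}(x,y)=\max\big\{d_0(x,y),\operatorname{Haus}_{d_h}(N(x),N(y))\big\}.$$
The analog of $\delta_{\mathsf P,h}$ is $r_h=\operatorname{Haus}_{d_h}(V(G),V(H))$.

In the $(\min,+)$ semiring, a doubly stochastic matrix is a nonnegative matrix $Y$ with a zero in every row and column. Its products with the adjacency matrices are
$$(A\odot Y)(x,y)=\min_{x'\in N(x)}Y(x',y),\qquad (Y\odot B)(x,y)=\min_{y'\in N(y)}Y(x,y').$$
We define the *tropical tree distance* by
$$\delta^{\mathcal T}_{\max}(G,H)=\inf_Y\max\Big\{\|A\odot Y-Y\odot B\|_\infty,\ \max_{x,y}\big(d_0(x,y)-Y(x,y)\big)\Big\}.$$

**Theorem 9.** For every $L\ge1$,
$$\frac{r_L}{L+1}\le\delta^{\mathcal T}_{\max}(G,H)\le\max\{1/L,\ r_L\}.$$
Moreover, $r_L$ is the largest output difference of a scalar $L$-layer max-MPNN whose maps are $1$-Lipschitz in the maximum norm.

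Tropical tree densities, which take a maximum over homomorphisms, do not give the same equivalence. Let $G$ be a path with distinct signals $a,b,c$, and obtain $H$ by adding a disjoint edge with signals $a,b$. Each graph maps homomorphically to the other, preserving signals. All tropical densities therefore agree, but $r_1>0$.

## 6 Limits of the equivalence

The depth in Theorem 5, and in the contractive cases of Theorem 3 and Corollary 4, is optimal up to a constant. In both propositions below the graphs are regular, so mean, rescaled sum and symmetric aggregation coincide.

**Proposition 10.** For every $L\ge1$, there are $2$-regular graphs $G,H$ with binary signals on which all $L$-layer MPNNs agree, while $\delta^{\mathcal T}_\square(G,H)\ge1/(4L+2)$.

The choice of norm is also essential. For finite graphs, the form $\langle f,(T_GS-ST_H)g\rangle$ is integration of $f(x)g(y)$ against a signed measure. Define $\delta^{\mathcal T}_1$ using the total variation norm of this measure. For regular graphs of equal order and degree, this is the normalized entrywise $\ell_1$-norm of $AX-XB$.

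**Proposition 11.** There are $3$-regular graphs $G_i,H_i$ with signals from a fixed finite set such that $\delta^{\mathcal T}_2(G_i,H_i)\to0$ but $\liminf_i\delta^{\mathcal T}_1(G_i,H_i)>0$.

Finally, the hypotheses on $T$ cannot be dropped. Theorem 2(a) fails for $p=1$. Two stars with $T=A/2$ that differ only in the signal of the center have tree distance at most $1/n$, yet one layer separates them by a constant. The equivalence of the two norms fails for general contractive structures. With symmetric normalization, a large star has $\|T\|_\square=o(1)$ and $\|T\mathbf 1\|_2=1$. It is thus close to the edgeless graph in $\delta^{\mathcal T}_\square$ but not in $\delta^{\mathcal T}_2$.

## 7 Conclusion

The tree distance describes the similarity seen by MPNNs on attributed graphs of every density. On substochastic structures, it does so in spectral norm and with explicit bounds.

Three questions remain open here. Our distances do not treat mean aggregation with uniform pooling under arbitrary degree ratios. They also do not treat networks that mix mean and max aggregation on graphs of unbounded degree. Lastly, the exponents in the two parts of Theorem 8 do not match.

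## A Proofs

### A.1 Continuity of message-passing graph neural networks

*Proof of Theorem 2(a).* Let $\pi$ be a coupling whose cut-norm error and signal cost are at most $\delta>0$. For a pair $F=(F_G,F_H)$ of real functions, put
$$e(F)=\int\min\{1,|F_G(x)-F_H(y)|\}\,d\pi.$$
Suppose that $|F|\le1$, and let $u=T_GF_G$ and $v=T_HF_H$. Then
$$\|u-Sv\|_1\le\|F_G-SF_H\|_q+\delta\le2e(F)^{1/q}+\delta=:\eta,$$
and likewise $\|v-S^*u\|_1\le\eta$. Let $\theta$ clip its argument to $[-M,M]$. We have
$$\int(\theta(u)-\theta(v))^2d\pi\le\int(u-v)(\theta(u)-\theta(v))\,d\pi=\langle u-Sv,\theta(u)\rangle+\langle v-S^*u,\theta(v)\rangle\le2M\eta.$$
Each of $|u|,|v|$ exceeds $M$ with probability at most $1/M$. Taking $M=\eta^{-1/3}$ gives $e(TF)\le4\eta^{1/3}$.

For a bounded Lipschitz update, the value of $e$ on each output coordinate is at most a constant times the sum of its values on the input coordinates. Initially $e=O(\delta)$. Induction over the layers, together with $\delta^{\mathcal T}_\square\le3$, proves the claim. ∎

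*Proof of Theorem 2(b).* Now let the spectral error and the signal cost be at most $\delta>0$. On the direct sum of the two vector-valued $L^2$ spaces, put
$$T=T_G\oplus T_H,\qquad Q=\begin{pmatrix}I&-S\\-S^*&I\end{pmatrix}\ge0.$$
Then $\|TQ-QT\|\le\delta$. Redefine
$$e(F)^2=\langle F,QF\rangle=\int\|F_G(x)-F_H(y)\|^2d\pi.$$
Commuting $T^k$ past $Q$ and applying Cauchy–Schwarz gives
$$e(T^kF)^2\le e(T^{2k}F)\,e(F)+k\delta\|F\|^2.$$
For $F\ne0$, the numbers $b_k=e(T^kF)/\max\{e(F),\sqrt\delta\|F\|\}$ are bounded and satisfy $b_k^2\le b_{2k}+k$. If $b_1>3$, induction gives $b_k>3k$ for every power of two $k$, a contradiction. Hence
$$e(TF)\le3\max\{e(F),\sqrt\delta\|F\|\}.$$
It follows that $e(\mathbf h^{(t)})\le4C\max\{e(\mathbf h^{(t-1)}),\sqrt{2\delta}\}$. Finally, $e(\mathbf h^{(0)})\le C\sqrt\delta$ and $\|\Phi(G)-\Phi(H)\|\le e(\mathbf h^{(L)})$. ∎

### A.2 From random colors to an alignment

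Theorems 3, 5 and 8(a) share one construction. Let $\mathcal Z_0,\dots,\mathcal Z_L$ be finite sets with truncation maps $\mathcal Z_{t+1}\to\mathcal Z_t$. For $t<L$, fix linear maps $N_t\colon\mathbb R^{\mathcal Z_t}\to\mathbb R^{\mathcal Z_{t+1}}$.

Let $(x,Z)$ and $(y,Z')$ be random pairs with $x\sim\mu_G$, $y\sim\mu_H$, and $Z,Z'\in\mathcal Z_L$. Write $Z_t,Z'_t$ for the truncations. Let $\kappa$ be the total variation distance between the laws of $Z$ and $Z'$. Place both pairs on one probability space so that $\Pr(Z\ne Z')=\kappa$.

For $\psi\colon\mathcal Z_t\to\mathbb R$, put $\psi^G(x)=\mathbb E[\psi(Z_t)\mid x]$ and $\psi^H(y)=\mathbb E[\psi(Z'_t)\mid y]$. The *residuals*
$$R_G\psi=(T_G\psi^G)(x)-(N_t\psi)(Z_{t+1}),\qquad R_H\psi=(T_H\psi^H)(y)-(N_t\psi)(Z'_{t+1})$$
measure how well $N_t$ imitates aggregation.

For bounded $f$ on $G$ and $g$ on $H$, define
$$f_t(z)=\mathbb E[f(x)\mid Z_t=z],\qquad g_t(z)=\mathbb E[g(y)\mid Z_t=z].$$
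Both condition on $Z_t$. On values of probability zero, we use the unconditional means. Functions without an argument are evaluated at the appropriate truncation of $Z$.

Let $\pi_t$ draw $Z_t$ and then draw $x$ and $y$ independently from their conditional laws. This is a coupling of $\mu_G$ and $\mu_H$, and its operator satisfies $\langle f,S_tg\rangle=\mathbb E[f_tg_t]$. Our alignment is the average
$$\pi=\frac1L\sum_{t<L}\pi_t,\qquad S=\frac1L\sum_{t<L}S_t.$$

**Lemma 12.** We have $\langle f,(T_GS_t-S_tT_H)g\rangle=A_t+B_t-M_t$, where
$$\begin{aligned}
A_t&=\mathbb E[(f_{t+1}-f_t)N_tg_t]-\mathbb E[(g_{t+1}-g_t)N_tf_t],\\
B_t&=\mathbb E[(f(x)-f_t)R_Gg_t]+\mathbb E[g_tR_Gf_t]-\mathbb E[g(y)R_Hf_t],\\
M_t&=\mathbb E\big[(f_t(Z_t)-f_t(Z'_t))\,T_Hg(y)\big]+\mathbb E\big[(N_tf_t(Z'_{t+1})-N_tf_t(Z_{t+1}))\,g(y)\big].
\end{aligned}$$
If each value of $Z_0$, respectively $Z_0'$, confines the signal to the same set of diameter at most $\eta$ in both structures, then $s(\pi)\le\eta+\kappa$.

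*Proof.* Symmetry of $T_G$ and $T_H$, followed by conditioning on $Z_{t+1}$, gives
$$\begin{aligned}
\langle f,T_GS_tg\rangle&=\mathbb E[f(x)\,T_Gg_t^G(x)]=\mathbb E[f_{t+1}N_tg_t]+\mathbb E[f(x)R_Gg_t],\\
\langle f,S_tT_Hg\rangle&=\mathbb E[f_t\,T_Hg(y)]=\mathbb E[g_{t+1}N_tf_t]+\mathbb E[g(y)R_Hf_t]+M_t.
\end{aligned}$$
Symmetry of $T_G$ also gives
$$\mathbb E[f_t(N_tg_t+R_Gg_t)]=\langle f_t^G,T_Gg_t^G\rangle=\mathbb E[g_t(N_tf_t+R_Gf_t)].$$
Subtracting the first two equations and using the third proves the identity.

In the construction of $\pi_t$, both $(x,Z_t)$ and $(y,Z_t)$ keep their original laws. Thus both signals lie in the set specified by $Z_0$, except with probability at most $\kappa$. ∎

### A.3 The inverse theorem and universality

*Proof of Theorem 3.* Put $\eta=1/(13L)$. We define the color probabilities $c_{t,z}(x)=\Pr(Z_t=z\mid x)$ by the same rule in every structure.

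Let $c_{0,a}=\gamma_a\circ\ell$ for a Lipschitz partition of unity with supports of diameter at most $\eta$. Given $\mathcal Z_t$, choose $M$ and a finite grid of mesh $\tau$ in $[-M,M]$, containing both endpoints, such that
$$|\mathcal Z_t|(\tau+M^{1-p})\le\eta.$$
For each $z\in\mathcal Z_t$, clip $Tc_{t,z}(x)$ to $[-M,M]$. Round it to an adjacent grid point $\xi_z$, independently and without bias. Set
$$Z_{t+1}=\big(Z_t,(\xi_z)_z\big),\qquad N_t\psi(Z_{t+1})=\sum_z\psi(z)\xi_z.$$
Since $\|Tc_{t,z}\|_p\le1$, we have $\mathbb E|Tc_{t,z}(x)-\xi_z|\le\tau+M^{1-p}$. Hence both residuals satisfy
$$\mathbb E|R\psi|\le\eta\|\psi\|_\infty.\tag{1}$$

The rounding probabilities are piecewise linear. So $(c_{t+1,z})_z$ is a bounded Lipschitz function of $(c_{t,z},Tc_{t,z})_z$, where we clip the first arguments to $[0,1]$. The law of $Z_L$ is therefore the output of an $L$-layer MPNN $\Phi_L$.

Apply Lemma 12 with $|f|,|g|\le1$. By (1) and Hölder's inequality,
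$$|A_t|\le\|f_{t+1}-f_t\|_q+\|g_{t+1}-g_t\|_q+4\eta,$$
$$|B_t|\le4\eta,\qquad |M_t|\le2\kappa^{1/q}+2\|N_t\|_{\infty\to\infty}\,\kappa.$$
The increments of the martingale $(f_t)$ are orthogonal and bounded by two. By concavity,
$$\frac1L\sum_{t<L}\|f_{t+1}-f_t\|_q\le\Big(\frac{2^{q-2}}L\sum_{t<L}\|f_{t+1}-f_t\|_2^2\Big)^{1/q}\le2L^{-1/q}.$$
The same holds for $g$. Adding the signal cost yields
$$\delta^{\mathcal T}_\square(G,H)\le4L^{-1/q}+9\eta+C\kappa^{1/q},$$
with $C$ independent of $G$ and $H$. As $\kappa=\frac12\|\Phi_L(G)-\Phi_L(H)\|_1$, the first claim follows.

Now suppose that $G$ is contractive. Put $f_{-1}=g_{-1}=0$ and $N_{-1}=0$. The function $N_{t-1}g_{t-1}$ depends only on $Z_t$, so it is orthogonal to $f_{t+1}-f_t$. Subtracting it and using (1) twice gives
$$|\mathbb E[(f_{t+1}-f_t)N_tg_t]|\le\|f_{t+1}-f_t\|_2\|g_t-g_{t-1}\|_2+4\eta.$$
The other term of $A_t$ is analogous. By Cauchy–Schwarz, the average of $|A_t|$ is at most $2/L+8\eta$. The total is now $2/L+13\eta+C\kappa^{1/q}=3/L+C\kappa^{1/q}$. ∎

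*Proof of Corollary 4.* Each $\Phi_L$ has bounded finite-dimensional range, so Theorem 3 gives total boundedness. Uniform limits of MPNNs with readout are uniformly continuous by Theorem 2(a).

Conversely, let $F$ be uniformly continuous, and hence bounded. Given $\varepsilon$, Theorem 3 provides $L$ and $\beta>0$ such that $\|\Phi_L(G)-\Phi_L(H)\|\le\beta$ implies $|F(G)-F(H)|\le\varepsilon$. The readout
$$\psi(v)=\inf_H\Big(F(H)+\frac{2\|F\|_\infty}\beta\|v-\Phi_L(H)\|\Big)$$
is Lipschitz and satisfies $F-\varepsilon\le\psi\circ\Phi_L\le F$. For $1$-Lipschitz $F$ on contractive structures, we may take any $L$ and $\varepsilon=4/L$. ∎

### A.4 The sampling theorem

*Proof of Theorem 5.* Let $Z$ and $Z'$ be the sampled trees, with roots at $x$ and $y$. Let $Z_t$ consist of levels $0,\dots,t$. Write $\nu_G,\nu_H$ for the laws of $Z_t,Z'_t$, and put $\kappa=\kappa_L(G,H)$. Define
$$N_t\psi=L^{-2}\sum_{i=1}^{L^2}\psi(\text{depth-}t\text{ subtree at the }i\text{th child}),$$
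where void children contribute zero.

Given $x$, the summands are independent with mean $T_G\psi^G(x)$. Each has unconditional second moment $\int T_G(\psi^2)^G\,d\mu_G\le\|\psi\|^2_{L^2(\nu_G)}$. Therefore
$$\|N_t\psi\|_2\le\|\psi\|_{L^2(\nu_G)},\qquad\|R_G\psi\|_2\le L^{-1}\|\psi\|_{L^2(\nu_G)},\tag{2}$$
and likewise for $H$. These bounds do not depend on the number of colors.

*Step 1: decomposing the error.* Viewing a function of $Z_{t-1}$ as a function of $Z_t$ does not change its image under $N$. Put $f_{-1}=g_{-1}=0$. Orthogonality and (2) give
$$|A_t|\le\|f_{t+1}-f_t\|_2\|g_t-g_{t-1}\|_2+\|g_{t+1}-g_t\|_2\|f_t-f_{t-1}\|_2.$$
Hence $\sum_t|A_t|\le2\|f\|_2\|g\|_2$. By (2), each of the first two terms of $B_t$ is at most $\|f\|_2\|g\|_2/L$ in absolute value.

For the third term, call $z\in\mathcal Z_t$ *bad* if $\nu_H(z)>2\nu_G(z)$. The bad values have $\nu_H$-mass at most $2\kappa$. Split $f_t=f_t^{\rm good}+f_t^{\rm bad}$ accordingly. By (2), the good part contributes at most $\sqrt2\|f\|_2\|g\|_2/L$. For the bad part,
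$$\mathbb E[g(y)R_Hf_t^{\rm bad}]=\mathbb E[f_t^{\rm bad}(Z'_t)\,T_Hg(y)]-\mathbb E[N_tf_t^{\rm bad}(Z'_{t+1})\,g(y)].$$
The maps $f\mapsto f_t$, $T_H$ and $N_t$ are given by nonnegative kernels. So each expectation on the right integrates $f\otimes g$ against a nonnegative measure, whose mass is at most $2\kappa$. Similarly, restricting to the event $Z\ne Z'$ writes $M_t$ as a signed sum of four such integrals, each of mass at most $\kappa$.

Averaging over $t$, we obtain
$$\langle f,(T_GS-ST_H)g\rangle=C_0(f,g)+\int f\otimes g\,d\omega,\tag{3}$$
where $|C_0(f,g)|\le(6/L)\|f\|_2\|g\|_2$ and $|\omega|$ has mass at most $8\kappa$. The marginals of $|\omega|$ have densities $\rho_G,\rho_H$ with respect to $\mu_G,\mu_H$. Since $s(\pi)\le1/L+\kappa$, the cut-norm bound follows.

*Step 2: a slowly varying cutoff.* Assume that $\kappa\le e^{-L}/(32L^3)$. The measure $\omega$ has small mass but may have large operator norm. In each structure, let $E=\{\rho>1/L\}$, so that $\mu(E)\le8L\kappa$. Put
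$$u=\sum_{k\ge0}2^{-k}T^k\mathbf 1_E,\qquad\chi=\min\Big\{1,\max\Big\{0,\frac{\log(1/u)}L\Big\}\Big\},$$
with $\chi=1$ where $u=0$. Then $\chi=0$ on $E$, $Tu\le2u$, and $\int u\le2\mu(E)$. Markov's inequality gives
$$\mu(\chi<1)\le16Le^L\kappa\le\frac1{2L^2}.\tag{4}$$

We claim that $\|T\chi-\chi T\|\le3/L$, where $\chi$ acts by multiplication. Its bilinear form is
$$\int f(x)g(x')\big(\chi(x')-\chi(x)\big)\,\mu(dx)P(x,dx').$$
Consider the part where $u(x')>u(x)$. Since $Tu\le2u$, we have $u(x)>0$ almost everywhere on it. As $(\log a)^2\le a$ for $a\ge1$,
$$\int_{u(x')>u(x)}\big(\chi(x')-\chi(x)\big)^2P(x,dx')\le\frac{Tu(x)}{L^2u(x)}\le\frac2{L^2}.$$
By Cauchy–Schwarz, this part contributes at most $\sqrt2\|f\|_2\|g\|_2/L$. The part where $u(x')<u(x)$ is symmetric, which proves the claim.

For $f$ and $g$ vanishing on the sets $E$, Cauchy–Schwarz bounds the last term of (3) by $\|f\|_2\|g\|_2/L$. Hence $S^\circ=\chi_GS\chi_H$ satisfies
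$$\|T_GS^\circ-S^\circ T_H\|\le\frac3L+\frac7L+\frac3L=\frac{13}L.$$

*Step 3: restoring the marginals.* Put
$$a_G=\mathbf 1-(1-1/L)S^\circ\mathbf 1,\qquad a_H=\mathbf 1-(1-1/L)(S^\circ)^*\mathbf 1.$$
Both are at least $1/L$, and they have the same integral $\alpha$. By (4), the function $\mathbf 1-S^\circ\mathbf 1$ takes values in $[0,1]$ and has integral at most $L^{-2}$. Thus $\alpha\le\|a_G\|_2\le2/L$, and likewise $\|a_H\|_2\le2/L$.

The operator
$$S'g=(1-1/L)S^\circ g+\alpha^{-1}\langle a_H,g\rangle a_G$$
comes from a coupling. Its last summand has norm at most $4/L$, so its spectral error is at most $13/L+8/L$. Its signal cost is at most $1/L+\kappa+\alpha\le4/L$. The total is at most $25/L$. ∎

### A.5 Equivalence of distances

*Proof of Theorem 6.* The implication (2) ⇒ (3) is immediate, and (3) ⇒ (4) is Theorem 2(a). An MPNN with one coordinate per rooted subtree computes $t_F$, which gives (4) ⇒ (5).

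The probability of a given sampled tree is computed by the recursion for $t_F$, with decorations $\gamma_a$ and a factor $1-T\mathbf 1$ for each void child of a non-void node. Expanding these factors gives a fixed linear combination of decorated tree densities. Thus (5) implies $\kappa_L(G_i,H_i)\to0$ for every $L$, and Theorem 5 gives (2).

For (1) ⇔ (5), we follow [5, 10]. For $F$ of height at most $h$, the function $t_F$ is a continuous function of $\mathsf i_h$. The resulting functions on $\mathbb M_h$ include the constant one and are closed under products, by merging roots.

They also separate points. This is clear for $h=0$. If it holds for $h$, their span is dense in $C(\mathbb M_h)$ by the Stone–Weierstrass theorem. Their integrals then separate measures on $\mathbb M_h$, which gives the claim for $h+1$.

Consequently, tree densities are continuous and separate the points of the compact space of probability measures on $\mathbb M_h$. Both (1) and (5) therefore say that, for every $h$, each subsequential limit of the pairs of distributions lies on the diagonal. ∎

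*Proof of Corollary 7.* Let $L=\lceil50/\varepsilon\rceil$ and $\kappa_0=e^{-L}/(32L^3)$. Sampled-tree laws lie in a finite-dimensional simplex. Choose finitely many substochastic structures whose laws form a $\kappa_0/3$-net of all attainable laws, and tabulate their distances.

A number of samples depending only on $L$ and $K$ estimates both input laws within $\kappa_0/3$, with probability at least $2/3$. The nearest representatives then have laws within $\kappa_0$ of the true ones. By Theorem 5, their tabulated distance is within $50/L$ of the answer. ∎

### A.6 The regularity lemma

*Proof of Theorem 8(a).* Let $(x,Z)$ be the root and sampled tree of $G$. The points of $H$ are the values of $Z$ of positive probability, weighted by that probability. There are at most $(m+1)^{2L^{2L}}$ of them. Give a tree with root letter $a$ any signal in the support of $\gamma_a$, and put
$$T_H\psi=\mathbb E[T_G\psi^G(x)\mid Z].$$
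This operator is symmetric and substochastic.

Apply Lemma 12 with $y=Z'=Z$. Then $M_t=0$ and $R_H\psi=\mathbb E[R_G\psi\mid Z]$. By (2), $|B_t|\le3\|f\|_2\|g\|_2/L$. As in Step 1, the average of $|A_t|$ is at most $2\|f\|_2\|g\|_2/L$. The signal cost is at most $1/L$. ∎

*Proof of Theorem 8(b).* Let $k\ge4$ be a power of two, and put $h=k/4$, $n_0=k^2$ and $n_{t+1}=n_t^2/k$. Let $V_t=[k]\times\mathbb F_{n_t}$ for $0\le t\le h$.

Choose distinct $c_1,\dots,c_k\in\mathbb F_{n_t}$. Identify $V_{t+1}$ with the $n_t^2$ *blocks*
$$\{(i,\alpha+\beta c_i):i\in[k]\}\subseteq V_t,\qquad\alpha,\beta\in\mathbb F_{n_t}.$$
Each point lies in $n_t$ blocks, and distinct blocks share at most one point. Also $|V_h|=k^{2+2^h}$.

Let $G$ be the disjoint union of these levels, each uniformly weighted with total mass $1/(h+1)$. For each adjacent level, $P$ moves with probability $1/2$ to a uniformly random incident element of that level. This defines a substochastic structure. Give the points of $V_0$ the distinct signals $j/k^3$ for $j\in[k^3]$, and give all other points signal $0$.

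Suppose that $H$ is finite and $\delta^{\mathcal T}_2(G,H)<\varepsilon:=1/(4k^4)$, witnessed by $S$. Then $M=SS^*$ satisfies $\|TM-MT\|\le2\varepsilon$. It corresponds to a self-coupling $\sigma$ of $G$ with signal cost at most $2\varepsilon$. Put
$$s_t=(h+1)\,\sigma\{(x,x):x\in V_t\}.$$
The signals give $s_0\ge1-2\varepsilon k^3(h+1)\ge3/4$.

For $t<h$, let $\Psi(b,v)$ indicate that $b\in V_{t+1}$, $v\in V_t$ and $v\in b$. As a kernel on $L^2(\mu)$, it has rank at most $|V_t|$ and squared Hilbert–Schmidt norm $k/((h+1)^2|V_t|)$. Its trace norm is therefore at most $\sqrt k/(h+1)$. With $T_1,T_2$ denoting the action of $T$ on the two arguments, the singular value decomposition gives
$$\int(T_1\Psi-T_2\Psi)\,d\sigma\le\frac{2\varepsilon\sqrt k}{h+1}.$$

The function $T_1\Psi$ is nonnegative and equals $1/2$ on the diagonal of $V_t$. The value $T_2\Psi(x,x')$ vanishes unless $x\in V_{t+1}$, where it is the probability that a step from $x'$ lands in the block $x$. This probability is $1/2$ for $x'=x$. It is at most $1/(2k)$ otherwise, by the intersection property and because every $n_j\ge k^2$. Hence
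$$s_t\le s_{t+1}+1/k+4\varepsilon\sqrt k.$$
Summing gives $s_h\ge1/4$. Since $0\le M\le I$,
$$|H|\ge\operatorname{rank}M\ge\operatorname{tr}M\ge s_h|V_h|\ge2^{2^{k/4}}.\qquad∎$$

### A.7 Max aggregation

*Proof of Theorem 9.* Adjacency is symmetric. So $\|A\odot Y-Y\odot B\|_\infty\le\delta$ holds exactly when
$$\operatorname{Haus}_Y(N(x),N(y))\le Y(x,y)+\delta\quad\text{for all }x,y.\tag{5}$$
If also $d_0\le Y+\delta$, induction gives $d_h\le Y+(h+1)\delta$. The zeros of $Y$ then yield $r_L\le(L+1)\delta$.

Conversely, let $Y(x,y)=j/L$ for the least $j\in\{0,\dots,L-1\}$ with $d_{L-j}(x,y)\le r_L$. If there is no such $j$, let $Y(x,y)=1$. Every row and column contains a zero, and $d_0-Y\le r_L$. The recursion for $d_h$ gives (5) with $\delta=1/L$.

For the last claim, note that $d_t\le d_{t+1}$. By induction, the layer-$t$ features of an admissible network are $1$-Lipschitz for $d_t$. Hence the outputs differ by at most $r_L$.

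To attain this bound, let layer $t$ store, for every vertex $z$ of either graph,
$$d_0(\cdot,z),\qquad-d_t(\cdot,z),\qquad\min_{z'\in N(z)}d_t(\cdot,z').$$
Max aggregation of the last two families provides both halves of $\operatorname{Haus}_{d_t}(N(\cdot),N(z))$. The next layer is thus obtained by maxima, minima and sign changes, which are $1$-Lipschitz. Clipping makes these maps bounded. In the last layer, output the $d_L$-distance to $V(H)$ or the $d_L$-distance to $V(G)$. One of these choices gives output difference $r_L$. ∎

### A.8 The counterexamples

*Proof of Proposition 10.* Let $n=2L+1$, and use signals $\pm1$ at distance one. Let $G$ be the disjoint union of $n$-cycles, one for each signal assignment. Let $H$ be the disjoint union of $2n$-cycles, one for each assignment with $\ell(y+n)=-\ell(y)$. In both graphs, the $n$ consecutive signals around a random vertex are independent and uniform. Hence all $L$-layer MPNNs agree.

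In either graph, put $u_j(x)=\frac12(\ell(x+j)+\ell(x-j))$. On $G$, also put $v_j=\frac12(u_{j+1}-u_{j-1})$. These functions are bounded by one, and both sequences satisfy $w_{j+1}+w_{j-1}=2Tw_j$.

Take a coupling with cut-norm error $c$ and signal cost $s$. With $u_j$ taken on $H$, define
$$W_j=\langle v_{j+1},Su_j\rangle-\langle v_j,Su_{j+1}\rangle.$$
The recurrence gives $W_j-W_{j-1}=2\langle v_j,(T_GS-ST_H)u_j\rangle$. Since $v_{j+n}=v_j$ on $G$ and $u_{j+n}=-u_j$ on $H$, we have $W_n=-W_0$. Thus $|W_0|\le nc$.

On the other hand, $v_0=0$ and $\langle v_1,\ell_G\rangle=-1/2$. So $|W_0|=|\langle v_1,S\ell_H\rangle|\ge1/2-2s$. Together these give $c+s\ge1/(2n)$. ∎

*Proof of Proposition 11.* Let
$$a=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad b=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$
We use a consequence of Selberg's theorem: the Cayley graphs of $\mathrm{SL}_2(\mathbb Z/r)$ with generators $a^{\pm1},b^{\pm1}$ have edge expansion bounded below uniformly in $r\ge2$ [14, Sections 4.3–4.4].

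Orient the edges of the complete graph on $\{0,1,2,3\}$. Label $(1,2)$ by $a$, label $(2,3)$ by $b$, and label all other edges by the identity. Let $\Gamma_r$ have vertices $(i,g)$ with $g\in\mathrm{SL}_2(\mathbb Z/r)$. Join $(i,g)$ to $(j,gc)$ whenever $(i,j)$ has label $c$.

These graphs are $3$-regular. They are uniform expanders, because contracting the lifted stars at $0$ gives the Cayley graphs with added loops. In particular, for an absolute constant $C$, every function $F$ with mean $\bar F$ satisfies
$$\sum_v|F(v)-\bar F|\le C\sum_{uv\in E(\Gamma_r)}|F(u)-F(v)|.\tag{6}$$

Give $(i,g)$ the signal consisting of $i$ and an independent uniform bit, with the discrete metric. For a fixed radius and large $r$, the balls of $\Gamma_r$ are those of the corresponding graph for $\mathrm{SL}_2(\mathbb Z)$. By Chebyshev's inequality, we can fix the bits so that all frequencies of labeled balls converge to their values for independent bits. Theorem 5 then gives $\delta^{\mathcal T}_2(\Gamma_r,\Gamma_{r'})\to0$ for consecutive primes $r<r'$.

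Now let $\pi$ couple these two graphs with $\ell_1$-error $c$ and signal cost $s$. Let $\pi^\circ$ be its restriction to pairs with the same first coordinate $i$. This removes mass at most $s$, so $\pi^\circ$ has $\ell_1$-error at most $c+2s$. By the Chinese remainder theorem, these pairs are the vertices of $\Gamma_{rr'}$.

Consider a directed edge from $(x,y)$ to $(x',y')$ in $\Gamma_{rr'}$. The error measure of $\pi^\circ$ at $(x',y)$ equals
$$\tfrac13\big(\pi^\circ(x,y)-\pi^\circ(x',y')\big),$$
and distinct directed edges give distinct points $(x',y)$. By (6), $\pi$ is therefore within $O(c+s)$ in total variation of the uniform measure on $V(\Gamma_{rr'})$. Under that measure, the two bits disagree with probability $1/2-o(1)$. Under $\pi$, they disagree with probability at most $s$. Hence $c+s$ is bounded below by a positive constant for all large $r$. ∎
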